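# Subsampling Laws for Sequential Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Lyu and Erichson (2026) train state-space models on temporally subsampled inputs, motivated by a first-order error bound for Lipschitz signals. We ask how accurate subsampling can be when one short input must serve all models at once. A subsampling keeps $m$ tokens in order and gives each its own step size. We consider continuous-time recurrent models of any width whose vector fields are affine in the token and have $s\ge2$ bounded derivatives in the state, and we measure the error in the final state. For bounded tokens of fixed dimension $d\ge2$, the optimal worst-case error is $m^{-4s/(2s+1)+o(1)}$. The upper bound holds for every sequence, with no continuity in time. The lower bound comes from finely sampled circular motion and also applies to average pooling. For a vocabulary of $d$ symbols and $s=2$, the optimal worst-case error of subsampling is $\Theta(\min\{1,d/m,d^3/m^2\})$. Thus, for fixed $d$ and $s=2$, the worst-case order is $8/5$ on real-valued signals and $2$ on symbolic sequences.

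## 1 Introduction

The cost of a sequential model grows with the length of its input. State-space models (SSMs) such as S4 (Gu et al., 2022) and S6 (Gu and Dao, 2023) offer a way to reduce it. They discretize a differential equation, so one can drop tokens and lengthen the remaining steps. Yu et al. (2026) build a training method on this idea. They bound the error of sampling a Lipschitz signal at $m$ equally spaced times by $O(1/m)$, and they observe that coarse training transfers best when both the model and the task are continuous.

A subsampled dataset stays fixed while the parameters move. The short input must therefore be accurate for many models simultaneously. This leads to our question:

> *How well can $m$ tokens of a sequence stand in for all of them, if they are chosen before the model is known?*

We separate it into two parts.

- **Does the data have to be continuous?** With a fixed stride it does: an even stride turns an alternating sequence into a constant one. We show that the requirement disappears once the tokens and their step sizes may depend on the sequence.
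- **What limits the accuracy?** Selective models can measure the signed area swept out by the integrated input, and dropping tokens changes this area. It can be restored by retiming other tokens, but a convolution can detect the retiming. The optimal rate balances these two effects.

Appendix A discusses related work. For the model class of Section 2, our contributions are the following.

1. We determine the optimal exponent, $4s/(2s+1)$, for real tokens of fixed dimension $d\ge2$ (Theorem 1).
2. For $s=2$, we determine the optimal error on a vocabulary up to constants independent of its size $d$. The order changes from one to two at $m\asymp d^2$ (Theorem 2).
3. For a fixed analytic architecture with bounded trajectories, we show that one subsampling preserves outputs and gradients to $O(m^{-2+\varepsilon})$ over a compact parameter set (Corollary 1).

## 2 A framework for model-independent subsampling

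Let $\mathcal U\subset[-1,1]^d$ be a token set. We identify a sequence $u_1,\dots,u_L\in\mathcal U$ with the step function $u$ on $[0,1]$ that holds each token for time $1/L$. The length $L$ is unrestricted.

An **$m$-token subsampling** $\hat u$ holds at most $m$ of these tokens, in their original order, for nonnegative durations that sum to one. More generally, an **$m$-token coarsening** is a step function on $[0,1]$ with at most $m$ pieces and values in the convex hull of $u_1,\dots,u_L$. The indexing strategy of Yu et al. is a subsampling, and their pooling strategy is a coarsening.

A model is a differential equation
$$
x'(t)=V(x(t),u(t)),\qquad x(0)=0,\qquad \Phi_V(u)=x(1).
$$
The state has any finite dimension and carries the maximum norm. A mean-pooled output is included by adding a coordinate that integrates it.

Fix an integer $s\ge2$ and $K\ge1$. Let $\mathcal V_{s,K}$ consist of the fields that are affine in $u$ and $C^s$ in $x$, and whose $x$-derivatives of orders $0,\dots,s$ have operator norm at most $K$ for all $x$ and all $u\in\mathcal U$. Define
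$$
\mathcal E(u,\hat u)=\sup_{V\in\mathcal V_{s,K}}\|\Phi_V(\hat u)-\Phi_V(u)\|.
$$

An SSM layer has $V(x,u)=\Delta(u)(\mathbf Ax+\mathbf B(u)u)$. Its trajectories are bounded, so a cutoff in $x$ gives global bounds without changing the output. An S4 layer is affine in $u$. On one-hot tokens every dependence on $u$ is affine, so S6 layers with trainable embeddings are covered as well. Section 5 treats nonlinear dependence on real tokens.

For one layer, zero-order hold computes $\Phi_V(\hat u)$ exactly, with $\Delta$ multiplied by each token's duration. For a general model, a second-order integrator with at most $2m$ steps adds an error $O(m^{-2})$.

## 3 How far can a real-valued sequence be subsampled?

**Theorem 1.** *Let $\mathcal U=[-1,1]^d$. There are $c,C>0$, depending only on $s$ and $K$, such that the following hold for all $m\ge2$.*

*(a) Every sequence $u$ has an $m$-token subsampling with*
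$$
\mathcal E(u,\hat u)\le(2d)^{C\sqrt{\log m}}\;m^{-4s/(2s+1)}.
$$

*(b) If $d\ge2$, there is a sequence $u$ all of whose $m$-token coarsenings satisfy*
$$
\mathcal E(u,\hat u)\ge c\,m^{-4s/(2s+1)}.
$$
*One may take any sufficiently fine sampling of motion around the unit circle at angular speed $m^{2/(2s+1)}$.*

All proofs are in Appendix B. For the final state, part (a) improves on first order and needs no Lipschitz assumption. The hard input in part (b) is smooth, and its continuity score $\mu_t$ in the sense of Yu et al. tends to one at each fixed lag as $L\to\infty$.

The exponent has an informal explanation. Suppose the integrated input runs at unit speed around a circle of radius $\ell$. An inscribed path with $m$ edges loses area of order $1/(\ell m^2)$. Enlarging one loop by $a\asymp\ell^{-1/2}/m$, with a suitably oscillating displacement, restores it. A kernel with $s$ bounded derivatives detects this displacement at size $\ell^sa$. The loss and the cost of its repair agree when $\ell=m^{-2/(2s+1)}$.

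For part (a), we must show that such a repair exists for an arbitrary sequence, without negative step sizes. Let $\xi_1,\dots,\xi_L\in\mathbb R^D$, and let $\Omega$ be a real skew-symmetric matrix with $\|\Omega\|_2\le1$. Partition the indices into intervals $I$ with $\sum_{j\in I}|\xi_j|\le H$, where $|\cdot|$ is the Euclidean norm. Put
$$
\omega_{jl}=\xi_j^\top\Omega\xi_l,\qquad Q(\zeta)=\sum_{j<l}\omega_{jl}\zeta_j\zeta_l,\qquad \Gamma=\sum_I\sum_{j,l\in I}|\omega_{jl}|. \tag{1}
$$

**Lemma 1.** *Every subspace of $\mathbb R^L$ of codimension at most $q$ contains a vector $\zeta\in[-1,1]^L$ with*
$$
Q(\zeta)\ge\Gamma/8-11(q+D)H^2.
$$

Here $\Gamma$ measures the area at risk inside the intervals, and $Q(\zeta)$ is the area gained by multiplying the durations by $1+\zeta_j$. The remainder is independent of the number of intervals. We apply the lemma at a hierarchy of time scales and concentrate the repairs in few places.

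## 4 Are discrete sequences harder to subsample?

Let $\mathcal U=\{e_1,\dots,e_d\}$. Up to a rotation, this is the discrete embedding studied by Yu et al.

**Theorem 2.** *Let $s=2$, $d\ge2$ and $m\ge1$. With the infimum taken over $m$-token subsamplings,*
$$
\sup_u\inf_{\hat u}\mathcal E(u,\hat u)\asymp\min\Big\{1,\ \frac dm,\ \frac{d^3}{m^2}\Big\},
$$
*where the constants depend only on $K$.*

About $d$ tokens suffice to preserve the total duration of each symbol in a stretch of the sequence. About $d^2$ tokens also preserve how much of each symbol precedes each other symbol. The theorem shows that second order begins only when this larger budget is available.

For fixed $d$ and large $m$, every symbolic sequence can therefore be subsampled more accurately than the circular motion in Theorem 1(b). In this worst-case sense, continuity of the data does not determine how far its time axis can be compressed.

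## 5 Beyond affine models: What carries over to training?

**Corollary 1.** *Let $V_\theta(x,u)$ be real-analytic in $(\theta,x,u)$, with $\theta$ in a compact set and $u\in[-1,1]^d$. Suppose its trajectories are bounded uniformly over parameters and step inputs. For every $\varepsilon>0$ there is $C$ such that every sequence has an $m$-token subsampling with*
$$
\sup_\theta\Big(\|\Phi_{V_\theta}(\hat u)-\Phi_{V_\theta}(u)\|+\|\nabla_\theta\Phi_{V_\theta}(\hat u)-\nabla_\theta\Phi_{V_\theta}(u)\|\Big)\le Cm^{-2+\varepsilon}.
$$

This covers causal continuous-time stacks of S4 and S6 layers with softplus gates, GELU or SiLU activations, residual connections and mean pooling. Their trajectories are bounded because each layer is linear in its own state. Yu et al. found that fixed-stride subsampling does not help S6. The corollary shows that selectivity does not prevent accurate coarse gradients when the sampling adapts to the data.

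## 6 Conclusion

For smooth models that are affine in the token, model-independent subsampling beats first order on every bounded sequence of fixed dimension. Its worst-case limit is set by the smoothness of the models on real tokens, and by the vocabulary size on symbols. Whether these rates can be reached efficiently, and whether they shorten training in practice, remain open.

## A Related Work

**Discretization of state-space models.** The setting and the idea of compressing the time axis come from Yu et al. (2026). Liu and Lin (2026) give a second-order selective recurrence when the coefficients are smooth within each step. Chang et al. (2026) report order-one jumps between adjacent tokens in trained Mamba-3 models. Our upper bounds allow such jumps at every token.

**Approximation of control systems.** Veliov (1997, 2010) approximates reachable sets by simple controls to order greater than one, under structural assumptions such as commuting control fields. Krastanov and Veliov (2010) reach second order for two noncommuting fields. These are the closest results we know. Our replacement must be a subsequence of the given input and must work uniformly over a class of systems, with no commutativity assumption. Grüne and Kloeden (2001) and Morrill et al. (2021) instead summarize the input by iterated integrals, which requires a different recurrence.

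**Sources of the techniques.** Reducing a positive measure while preserving linear statistics is Carathéodory's argument, used for example by Litterer and Lyons (2012). Second iterated integrals of words with positive durations are studied by Abels and Vinberg (2019) and Podobryaev (2022). Our contribution in Theorem 2 is the joint dependence on $d$ and $m$.

The idea behind Lemma 2 below is that the index of a second variation bounds the length of a monotone curve of Lagrangian subspaces; see Agrachev and Beschastnyi (2018). We prove a finite version with a diagonal error term, using the symmetric rank-one update of quasi-Newton methods. Our reduction of randomness is the Shapley–Folkman argument (Starr, 1969).

## B Proof of Theoretical Results

We repeatedly use Carathéodory's argument in this form: a nonnegative solution of $q$ linear equations can be replaced by one with at most $q$ nonzero entries.

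### B.1 The lower bound in Theorem 1

The proof uses two kinds of model. One is convolution with a smooth kernel, as in S4. The other is signed area, which is a mean-pooled layer with an input-dependent readout.

**Proof of Theorem 1(b).** Work in $\mathbb R^2=\mathbb C$, with any other coordinates zero. Put
$$
\ell=m^{-2/(2s+1)},\qquad X(t)=\ell e^{\mathrm it/\ell},\qquad u=X'.
$$
By Grönwall's inequality, sampling $u$ at $L$ points changes all outputs by $O(1/(\ell L))$. It therefore suffices to bound $\varepsilon=\mathcal E(u,\hat u)$ from below for this continuous $u$ and any $m$-piece step function with $|\hat u|\le1$.

Let $Z(t)=\int_0^t(\hat u-u)$ and $\delta=\|Z'\|_{L^2}$. Refine the pieces into at most $2m$ intervals of length at most $1/m\le\ell$. On such an interval of length $\tau$, the squared $L^2$ distance from $u$ to any constant is at least $c\tau^3/\ell^2$. By convexity,
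$$
\delta\ge c/(\ell m). \tag{2}
$$

A model with a clock coordinate computes $\int\psi\cdot u$. After scaling its output, we obtain
$$
\Big|\int_0^1\psi\cdot Z'\Big|\le C\varepsilon\|\psi\|_{C^s}. \tag{3}
$$
In particular, $|Z(1)|\le C\varepsilon$.

Another model stores the integrated input and computes $\int X\wedge u$. After a cutoff and a scaling, it lies in $\mathcal V_{s,K}$. Integration by parts shows that replacing $u$ by $\hat u$ changes the unscaled output by
$$
2\int_0^1X\wedge Z'+Z(1)\wedge X(1)+\int_0^1Z\wedge Z'.
$$
Since $|\hat u|\le1=|u|$, we have $X\wedge Z'=\ell\,u\cdot(\hat u-u)\le-\ell|Z'|^2/2$. Hence
$$
\ell\delta^2\le\delta\|Z\|_{L^2}+C\varepsilon. \tag{4}
$$

Extend $Z$ by zero to negative times. Let $\rho$ be a fixed smooth probability density rescaled to have support in $[0,\ell/2]$. Then $\|Z-\rho*Z\|_{L^2[0,1]}\le\ell\delta/2$. For a unit vector $f\in L^2([0,1];\mathbb R^2)$,
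$$
\int_0^1(\rho*Z)\cdot f=\int_0^1\psi\cdot Z',\qquad \psi(t)=\int_t^1\!\int_0^1\rho(r-r')f(r)\,dr\,dr'.
$$
The function $\psi$ is bounded by one, and Cauchy–Schwarz gives $\|\psi^{(j)}\|_\infty\le\|\rho^{(j-1)}\|_{L^2}\le C\ell^{1/2-j}$ for $1\le j\le s$. Thus (3) yields
$$
\|Z\|_{L^2}\le\ell\delta/2+C\ell^{1/2-s}\varepsilon.
$$
Substituting in (4) and using (2),
$$
\varepsilon\ge c\min\{\ell\delta^2,\ell^{s+1/2}\delta\}\ge c\min\Big\{\frac1{\ell m^2},\frac{\ell^{s-1/2}}m\Big\}=c\,m^{-4s/(2s+1)}.\qquad\square
$$

### B.2 Restoring signed area

We use the notation (1). We first show that $\Gamma$ is small if $Q$ has few directions of substantial increase.

**Lemma 2.** *Let $\epsilon_j\ge0$. If $Q(y)\le\sum_j\epsilon_jy_j^2$ on a subspace of codimension at most $q$, then*
$$
\Gamma\le14\pi(q+D)H^2+\sum_j\epsilon_j.
$$

**Proof.** By taking a limit, we may assume all $\epsilon_j>0$. Put $g_j=(\mathrm iI-\Omega)\xi_j$, so that $|g_j|\le\sqrt2|\xi_j|$. Define a complex symmetric matrix $M$ by
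$$
M_{jl}=\xi_j^\top g_l\quad(j<l),\qquad M_{jj}=\delta_j+\mathrm i|\xi_j|^2,
$$
where $\delta_j\in\{3\epsilon_j,5\epsilon_j\}$ will be chosen successively. With $X=[\xi_1\cdots\xi_L]$, we have $\operatorname{Im}M=X^\top X$. The real part has quadratic form $\sum_j\delta_jy_j^2-2Q(y)$, which is positive definite on the given subspace.

Let $M_j$ be the leading $j\times j$ block of $M$, and let $X_j$ consist of the first $j$ columns of $X$. Define the symmetric matrices $W_0=0$ and $W_j=X_jM_j^{-1}X_j^\top$. Given $W_{j-1}$, put $r_j=\xi_j-W_{j-1}g_j$. The next pivot in Gaussian elimination is
$$
p_j=\delta_j+g_j^\top r_j.
$$
One of the two choices of $\delta_j$ gives $|p_j|\ge\epsilon_j$. Make that choice, so that $M_j$ is invertible.

The vector $z=(-M_{j-1}^{-1}X_{j-1}^\top g_j,\,1)$ satisfies $M_jz=(0,\dots,0,p_j)$ and $X_jz=r_j$. Hence $p_j=z^*M_jz$ and $\operatorname{Im}p_j=|r_j|^2$. The block inverse formula gives
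$$
W_j=W_{j-1}+\frac{r_jr_j^\top}{p_j},\qquad f_j:=\xi_j-W_jg_j=\frac{\delta_jr_j}{p_j}.
$$
Writing $\phi_j=\arg p_j\in[0,\pi]$, we obtain
$$
\|W_j-W_{j-1}\|_2=\sin\phi_j\le\phi_j,\qquad |f_j|^2\le25\epsilon_j\phi_j. \tag{5}
$$

We claim that $\sum_j\phi_j\le\Theta:=\pi(q+D)$. Assume $L>q+D$, since otherwise this is immediate. Consider complex symmetric matrices $N$ with positive definite imaginary part. Their pivots lie in the open upper half-plane, so the sum of the pivot arguments is a continuous branch of $\arg\det N$ on this convex set. The sum is invariant under $N\mapsto O^\top NO$ for real orthogonal $O$. Indeed, the difference is continuous, lies in $2\pi\mathbb Z$, and vanishes at $N=\mathrm iI$.

Choose the first $L-q-D$ columns of $O$ in the intersection of the given subspace with $\ker X$. Take $N=M+\mathrm itI$ and let $t\downarrow0$. In the original basis the sum tends to $\sum_j\phi_j$. In the new basis the leading block of size $L-q-D$ tends to a real positive definite matrix, so its pivot arguments tend to zero. Each remaining argument is less than $\pi$. This proves the claim.

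Finally,
$$
2\omega_{jl}=g_j^\top\xi_l-\xi_j^\top g_l=g_j^\top(W_l-W_j)g_l+g_j^\top f_l-f_j^\top g_l.
$$
Sum absolute values over pairs in the same interval. By (5) and Cauchy–Schwarz,
$$
\Gamma\le\Theta H^2+5\sqrt2\,H\Big(\Theta\sum_j\epsilon_j\Big)^{1/2}\le14\Theta H^2+\sum_j\epsilon_j.\qquad\square
$$

**Proof of Lemma 1.** For $j\in I$, put $c_j=\sum_{l\in I}|\omega_{jl}|$, so that $\sum_jc_j=\Gamma$. Let $\zeta$ maximize
$$
Q(\zeta)-\tfrac12\sum_jc_j\zeta_j^2
$$
over the intersection of the subspace with $[-1,1]^L$. Let $S=\{j:|\zeta_j|=1\}$. The maximum is nonnegative, so $\sum_{j\in S}c_j\le2Q(\zeta)$. Pairs that meet $S$ therefore contribute at most $4Q(\zeta)$ to $\Gamma$.

If $y$ lies in the subspace and vanishes on $S$, then $\zeta\pm ty$ is feasible for small $t$. Maximality gives $Q(y)\le\frac12\sum_jc_jy_j^2$. Applying Lemma 2 to the indices outside $S$, we get
$$
\Gamma\le4Q(\zeta)+14\pi(q+D)H^2+\Gamma/2.
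$$
Since $14\pi/4<11$, the lemma follows. $\square$

### B.3 The upper bound in Theorem 1

We first show that a suitable change of durations affects every model mainly through one area matrix. We then construct random subsamplings, scale by scale, whose area matrices nearly cancel.

In this subsection, $C$ and the constants in $O(\cdot)$ are bounded by powers of $2d$ whose exponents depend only on $s$ and $K$. Put $D=d+1$ and $v_j=(1,u_j)$, and write $V(x,u_j)=\sum_av_j^aV_a(x)$. Each $V_a$ obeys the derivative bounds $K$.

A **block** is a list of tokens with durations $w_j\ge0$ of total $T\le1$. Let $F_w$ be its flow map and $\xi_j=w_jv_j$ its increments. A **reweighting** assigns new nonnegative durations with the same total. We may split a token into adjacent copies whenever convenient, since merging them afterwards does not increase the number of retained tokens.

For a skew-symmetric matrix $A$, let $|A|$ be its entrywise $\ell^1$ norm, and define
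$$
U_A=\sum_{a,b}A_{ab}\,DV_b\,V_a,\qquad \operatorname{err}(w,w',A)=\sup_{V,x}\|F_{w'}(x)-F_w(x)-U_A(x)\|.
$$
Under successive reweightings, the matrices add and the errors obey the triangle inequality.

If consecutive sub-blocks $w_I$ of $w$ are reweighted separately, then
$$
\operatorname{err}\Big(w,w',\sum_IA_I\Big)\le C\sum_I\big(\operatorname{err}(w_I,w'_I,A_I)+T|A_I|\big). \tag{6}
$$
To see this, replace the sub-blocks one at a time. Each is entered at $x+O(T)$, the remaining flow has derivative $\mathrm{Id}+O(T)$ everywhere, and $U_A$ is bounded and Lipschitz with constant $O(|A|)$.

Let $t_j$ be the end time of token $j$. For a word $\sigma$ in the $D$ coordinates, let $S^\sigma(t)$ be the corresponding iterated integral of $v$ from the start of the block, with $S^\emptyset=1$. Call $\zeta$ **neutral** if
$$
\sum_j\zeta_jS^\sigma(t_j)\xi_j=0\qquad\text{for all }|\sigma|<s.
$$
These are $q=D+\dots+D^s$ linear conditions, independent of the model. They include $\sum_j\zeta_j\xi_j=0$, so the durations $w_j(1+\zeta_j)$ have total $T$. Set
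$$
A(\zeta)=\tfrac12\sum_{j<l}\zeta_j\zeta_l(\xi_j\xi_l^\top-\xi_l\xi_j^\top).
$$
Then $\langle\Omega,A(\zeta)\rangle=Q(\zeta)$ for the Frobenius inner product.

**Lemma 3.** *Let $\zeta$ be neutral with all $\zeta_j\ge-1$, and put $\delta=\sum_j|\zeta_j|w_j$. Then $|A(\zeta)|\le C\delta^2$ and*
$$
\operatorname{err}\big(w,w(1+\zeta),A(\zeta)\big)\le C(T^s\delta+T\delta^2).
$$

**Proof.** The first bound is immediate. For the second, expand $F_w(x)$ to second order in the durations. If $J_t$ is the Jacobian of the flow up to time $t$, then
$$
\partial_jF_w=J_TJ_{t_j}^{-1}V(x(t_j),u_j).
$$
For any $C^1$ vector field $Y$,
$$
\frac d{dt}\big(J_t^{-1}Y(x(t))\big)=\sum_av^a(t)\,J_t^{-1}(DY\,V_a-DV_a\,Y)(x(t)).
$$
Iterating this identity $s$ times gives
$$
J_t^{-1}V_b(x(t))=\sum_{|\sigma|<s}S^\sigma(t)Y_{\sigma,b}(x)+O(T^s),
$$
with $Y_{\sigma,b}$ independent of $t$. By neutrality, the first-order term of the expansion is $O(T^s\delta)$.

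Along the segment from $w$ to $w(1+\zeta)$, the durations are nonnegative and have total $T$. Every partial flow thus has first derivative $\mathrm{Id}+O(T)$ and second derivative $O(T)$. For $j\le l$, it follows that
$$
\partial_j\partial_lF=DV(x,u_l)V(x,u_j)+O(T)
$$
along this segment. The second-order remainder is therefore $\sum_{a,b}G_{ab}DV_bV_a(x)+O(T\delta^2)$, where
$$
G=\sum_{j<l}\zeta_j\zeta_l\xi_j\xi_l^\top+\tfrac12\sum_j\zeta_j^2\xi_j\xi_j^\top.
$$
Since $\sum_j\zeta_j\xi_j=0$, the symmetric part of $G$ vanishes. Hence $G=A(\zeta)$. $\square$

**Normalizing a block.** For skew-symmetric $\Omega$, define the seminorm
$$
c_w(\Omega)=\sum_{j,l}|\xi_j^\top\Omega\xi_l|.
$$
It is unchanged by splitting tokens. Among the points of $\{\sum_j\zeta_j\xi_j:|\zeta_j|\le1\}$, choose a basis of their span with maximal volume (an Auerbach basis). By Cramer's rule, all these points have coordinates in $[-1,1]$. Let $\tilde\xi_j$ and $\tilde\Omega$ represent the increments and the form in this basis. The entries of $\tilde\Omega$ are bounded by $c_w(\Omega)$, so
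$$
\sum_j|\tilde\xi_j|\le D,\qquad \|\tilde\Omega\|_2\le Dc_w(\Omega). \tag{7}
$$

**Proof of Theorem 1(a).** For an integer $k\ge1$, set
$$
B=2^k,\qquad n=(2s+1)k,\qquad T_i=B^{i-n},\qquad h=T_0,\qquad R=B^k.
$$
Then $h=R^{-(2s+1)}$, and our target error is $R^2h^2=h^{4s/(2s+1)}$. Write $a\lessapprox b$ for $a\le C^kb$.

Call level $i$ **corrective** if $i\ge2$ and $T_i\le R^{-2}$. With $C_0=352(q+D)D^3$, define
$$
\beta_0=C_0,\qquad \beta_i=\begin{cases}C_0\beta_{i-1}/B^2&\text{if $i$ is corrective},\\ C_0\beta_{i-1}/B&\text{otherwise}.\end{cases}
$$
Assume for now that $B\ge32C_0^2$, so that $32\beta_i\le1$ for $i\ge1$. Since $n=(2s+1)k$,
$$
\beta_iT_i^2\lessapprox h^2\quad\text{if }T_i\le R^{-2},\qquad \beta_iT_i^2\lessapprox R^2h^2\quad\text{for all }i\le n. \tag{8}
$$

We prove the following by induction on $i$, for numbers $\alpha_i,\eta_i$ estimated below.

> Every block $w$ of duration at most $T_i$ admits a finitely supported random pair $(w',A)$, where $w'$ is a reweighting with at most $(q+1)(4B)^i$ retained tokens, such that $|A|\le\alpha_i$ surely, $\mathbb E\operatorname{err}(w,w',A)\le\eta_i$, and
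> $$|\langle\Omega,\mathbb EA\rangle|\le\beta_ic_w(\Omega)\quad\text{for all skew-symmetric }\Omega. \tag{9}$$

*Level zero.* By Carathéodory's argument, there is a neutral $\zeta\ge-1$ with $\sum_j\zeta_j|\tilde\xi_j|=0$ and at most $q+1$ entries different from $-1$. Take $w'=w(1+\zeta)$ and $A=A(\zeta)$. We have $\sum_j|\zeta_j||\tilde\xi_j|\le2D$, so (7) gives (9). Lemma 3, with $\delta\le2h$, allows $\alpha_0=Ch^2$ and $\eta_0=Ch^3$.

*Combining sub-blocks.* At level $i\ge1$, cut $w$ into at most $4B$ consecutive sub-blocks. We can arrange that each has duration at most $T_i/(2B)$ and $\sum_{j\in I}|\tilde\xi_j|\le D/B$, by cutting at the $2B$-quantiles of both quantities.

The induction hypothesis gives each sub-block a random pair, with $|\mathbb EA_I|\le C\beta_{i-1}T_{i-1}^2$ by (9). Apply Carathéodory's argument to all their outcome probabilities. Preserve the total probability in each sub-block, the sum of the mean matrices, and the sum of the mean errors. At most $D^2+1$ sub-blocks then remain random. Sampling these independently, we have surely
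$$
\Big|\sum_IA_I\Big|\le C\big(\alpha_{i-1}+B\beta_{i-1}T_{i-1}^2\big). \tag{10}
$$

At a noncorrective level, this completes the construction. Indeed, (7) gives $\sum_Ic_{w_I}(\Omega)\le4D^3c_w(\Omega)/B$, which implies (9).

*A corrective level.* First fix $\Omega$. Apply Lemma 1 to the increments $\tilde\xi_j$, the form $\tilde\Omega/(Dc_w(\Omega))$, and the neutral subspace. We obtain a neutral $\zeta$ with $|\zeta_j|\le1$ and
$$
\langle\Omega,A(\zeta)\rangle\ge\frac18\sum_Ic_{w_I}(\Omega)-\frac{11(q+D)D^3}{B^2}c_w(\Omega).
$$
If $c_w(\Omega)=0$, take $\zeta=0$. Put
$$
\gamma=32\beta_{i-1},\qquad \vartheta=\min\{1,R\sqrt\gamma\},\qquad p=\gamma/\vartheta^2\le1.
$$
With probability $p$, replace $w$ by $w(1+\vartheta\zeta)$ and record the matrix $\vartheta^2A(\zeta)$. Otherwise keep $w$ and record zero.

In either case, each sub-block has duration at most $T_{i-1}$, and its seminorm has grown by a factor of at most four. Apply the combining step to these sub-blocks, and let $A$ be the recorded matrix plus $\sum_IA_I$. Then
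$$
\langle\Omega,\mathbb EA\rangle\ge\gamma\langle\Omega,A(\zeta)\rangle-4\beta_{i-1}\sum_Ic_{w_I}(\Omega)\ge-\beta_ic_w(\Omega). \tag{11}
$$
By (6), (10) and Lemma 3, the other requirements hold with
$$
\begin{aligned}
\alpha_i&=C\big(\alpha_{i-1}+B\beta_{i-1}T_{i-1}^2+\vartheta^2T_i^2\big),\\
\eta_i/T_i&=C\big(\eta_{i-1}/T_{i-1}+B\alpha_{i-1}+p\vartheta T_i^s+\gamma T_i^2\big).
\end{aligned} \tag{12}
$$
These formulas also cover noncorrective levels, with $\gamma=\vartheta=p=0$.

We now remove the dependence on $\Omega$. The bounds (12) do not involve $\Omega$, and they are preserved under mixtures of random pairs. The attainable means $\mathbb EA$ therefore form a bounded convex set. The matrices satisfying (9) form a compact symmetric convex set with support function $\beta_ic_w$. By (11), no $\Omega$ strictly separates these two sets, so the closure of the first meets the second. Adding an arbitrarily small constant skew-symmetric matrix to $A$ now gives (9). Doubling $C$ in (12) absorbs this change and completes the induction.

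*Solving the recurrences.* At a corrective level, (8) gives $\gamma T_i^2\lessapprox h^2$, and hence $\vartheta^2T_i^2\lessapprox R^2h^2$. Moreover, $p\vartheta\le\gamma+\sqrt\gamma/R$ and $T_i\le R^{-2}$, so
$$
p\vartheta T_i^s\lessapprox h^2+hR^{1-2s}=h^2+R^2h^2.
$$
Each recurrence in (12) multiplies its previous value by only $C$, and there are $(2s+1)k$ levels. Thus $\alpha_i\lessapprox R^2h^2$ for all $i$, and then $\eta_n\lessapprox R^2h^2$.

Apply level $n$ to the whole sequence, and choose an outcome whose error is at most its mean. Since $\|U_A\|\le C|A|$, this is a subsampling with
$$
\mathcal E(u,\hat u)\lessapprox h^{4s/(2s+1)}
$$
and at most $(q+1)4^n/h$ tokens.

Take the largest $k$ for which this count is at most $m$, or $k=0$ if there is none. Since $1/h=2^{(2s+1)k^2}$, we have $k\le\sqrt{\log_2m}$ and $m\le C^{k+1}/h$. If $B\ge32C_0^2$, this proves the stated bound. Otherwise $1/h=B^n\le C^k$, so $m\le C^{k+1}$, and the bound follows from $\mathcal E\le2K$. $\square$

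### B.4 Finite vocabularies

Here constants depend only on $K$. We write $V_a=V(\cdot,e_a)$. With this convention, the proof of (6) gives a constant independent of $d$.

**Proof of the upper bound in Theorem 2.** Cut $[0,1]$ into blocks of duration $h$. In a block, let $X_a$ be the total duration of symbol $a$. Let $S_{ab}$ be the measure of pairs of times $t<t'$ that carry $a$ and $b$, respectively. Taylor expansion gives
$$
F_w(x)=x+\sum_aX_aV_a(x)+\sum_{a,b}S_{ab}DV_bV_a(x)+O(h^3).
$$
Since $S_{ab}+S_{ba}=X_aX_b$, a reweighting that preserves all $X_a$ changes $S$ by a skew-symmetric matrix $A$. It satisfies $|A|\le h^2$ and $\operatorname{err}(w,w',A)=O(h^3)$. Keeping one token per symbol in each block thus uses at most $d/h$ tokens and has total error $O(h)$. This gives $O(d/m)$ for $m\ge d$.

For $m\ge2d^2$, take $1/h=d\lfloor m/(2d^2)\rfloor$ and form groups of $d$ consecutive blocks. Within a group, treat the symbols in turn. For symbol $a$, preserve its $d$ block totals and, for each $b\ne a$, the sum of $S_{ab}$ over the blocks. These conditions are linear in the durations of $a$, so $2d-1$ tokens suffice. They also preserve the sums of $S_{ba}$ and $S_{aa}$, and the remaining entries do not involve $a$.

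The resulting matrices $A$ sum to zero in each group. By (6), a group contributes $O(dh^3+dh\cdot dh^2)=O(d^2h^3)$. There are $1/(dh)$ groups, so the total error is $O(dh^2)=O(d^3/m^2)$, with at most $2d/h\le m$ tokens. The bound $2K$ covers $m<d$. $\square$

For the lower bound, half of the symbols serve as markers. They tell the model which signed combination of the other symbols' counts to read.

**Proof of the lower bound in Theorem 2.** Let $n=\lfloor d/2\rfloor$. By monotonicity in $m$, we may assume $m\ge n$. Put
$$
\kappa=10^{-4}\frac nm,\qquad r=\min\Big\{n,\Big\lceil\frac{10^4}\kappa\Big\rceil\Big\},\qquad P=\Big\lceil\frac{10^4}{\kappa r}\Big\rceil,\qquad N=Pr,\qquad \lambda=\frac1{16P}.
$$
Then $N\ge10^4/\kappa$ and $\lambda\ge c\min\{1,\kappa n\}$. In particular, $\kappa\le C_1\lambda$ for an absolute constant $C_1$.

Use $r$ marker symbols and $n$ ordinary symbols. The input has $N$ cells of duration $1/N$. A cell holds one marker for time $1/(2N)$, and then each ordinary symbol for time $1/(2Nn)$. The markers cycle through their $r$ values, so there are $P$ periods.

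For an ordinary symbol $a$ and any input, let
$$
Z_a(t)=\int_0^t\Big(\mathbf 1\{\text{the symbol is }a\}-\frac1{2n}\Big).
$$
On the original input, $\sum_a|Z_a(t)|\le1/(2N)$ at all times.

Fix an $m$-token subsampling, with corresponding functions $\hat Z_a$. We may assume that it spends time at least $1/4$ on markers. Otherwise a model that counts marker time has error at least $1/4$.

At least $n/2$ ordinary symbols are retained at most $2m/n$ times. For each of them, $\hat Z_a$ has at most $5m/n$ linear pieces, with slopes of magnitude at least $1/(2n)$. The set where $|\hat Z_a|<8\kappa/n$ thus has measure at most $160\kappa m/n$. If $\sum_a|\hat Z_a(t)|<2\kappa$, then $t$ lies in this set for at least half of these symbols. By Markov's inequality,
$$
\sum_a|\hat Z_a(t)|\ge2\kappa\quad\text{outside a set of measure at most }320\kappa m/n<1/16. \tag{13}
$$

Divide $[0,1]$ into windows of length $\lambda$. Discard those in whose interior the subsampling passes from one original period to a later one. Their total length is at most $1/16$. In a remaining window, each marker occupies at most one interval of the subsampled input. Assign a *reading* to each window–marker pair as follows.

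- If the marker is absent, the reading is zero.
- If its interval is longer than $\kappa/64$, the reading is the constant $\kappa$.
- Otherwise, let $\sigma_a$ be the sign of $\hat Z_a$ at the start of the interval. Store $Y=\sum_a\sigma_aZ_a$ as a state coordinate and use the reading $\lambda\chi(Y/\lambda)$.

Here $\chi$ is a fixed smooth nondecreasing function that equals the identity on $[-C_1,C_1]$ and is constant near $\pm\infty$. The reading is zero on ordinary symbols and on discarded windows.

Let $\psi$ consist of rescaled copies of a fixed smooth bump with values in $[0,1]$, one supported in each window and equal to one on $15/16$ of it. Using a clock coordinate, the model integrates $\lambda\psi(t)$ times the current reading. For a given symbol, this field depends locally on at most two coordinates. Its derivatives through order two are bounded by an absolute constant, and $|Y'|\le3/2$. After rescaling coordinates by absolute constants, the model lies in $\mathcal V_{2,1}$.

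Run it on the subsampling. On a short marker interval, $Y\ge\sum_a|\hat Z_a|-\kappa/64$. The reading is therefore always at least $-\kappa/64$. By (13), there is a set of measure at least $1/4-3/16=1/16$ on which $\psi=1$ and the reading is at least $\kappa$. The unscaled output is at least $3\lambda\kappa/64$.

Now run it on the original input. Readings of the third kind have magnitude at most $1/(2N)$. There are at most $64/\kappa$ pairs of the second kind, each active for time at most $1/(2N)$. The output is at most $33\lambda/N<\lambda\kappa/64$. Hence
$$
\mathcal E(u,\hat u)\ge c\lambda\kappa\ge c\min\{\kappa,\kappa^2n\}\ge c\min\{d/m,\ d^3/m^2\}.\qquad\square
$$

### B.5 Analytic architectures

**Proof of Corollary 1.** Append $\nabla_\theta x$ to the state. It solves a linear equation with bounded coefficients, so the enlarged model is analytic and has bounded trajectories.

Expand its field in tensor-product Chebyshev polynomials of $u$. The coefficients and their first $s$ derivatives in $x$ decay geometrically, uniformly in $\theta$ and on any fixed ball of states. Multiply them by a smooth cutoff that equals one on all trajectories, and keep degrees up to a sufficiently large multiple of $\log m$. By Grönwall's inequality, this changes the output on every step input by $O(m^{-2})$.

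The truncated field is affine in $O(\log^dm)$ features, which take values in $[-1,1]$ and do not depend on $\theta$. The coefficient norms are summable, so the field lies in $\mathcal V_{s,K}$ with $K$ independent of $m$ and $\theta$. Apply Theorem 1(a) to the feature sequence, choosing $s$ with $2/(2s+1)<\varepsilon$. The prefactor is $(\log m)^{O(\sqrt{\log m})}=m^{o(1)}$. $\square$

## C Limitations

The results concern the final state and pooled outputs, and do not bound the error at intermediate times. The construction in Theorem 1 sees the whole sequence, and we prove no bound on its running time. Its upper and lower bounds differ by a factor $\exp(O(\sqrt{\log m}))$ for fixed $d$, and the hard input depends on $m$. The lower bound in Theorem 2 does not cover pooling.

The constants can grow rapidly with $K$. Corollary 1 excludes ReLU activations, convolutions across tokens and bidirectional scans. Attaining our rates in a stack also requires a second-order integrator, since a first-order implementation can add an error of order $1/m$.
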